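# How Far the Free Entries Can Accelerate the Newton-Type Method for Inverse Singular Value Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each step of Chu's Newton-type method for the $m\times n$ inverse singular value problem contains an arbitrary skew-symmetric block of order $m-n$, customarily set to zero. We ask how much the best choice of this block can gain. We assume $n\ge2$, distinct positive singular values, a nonsingular Jacobian at the solution, and exact linear solves. For every $m\ge n$ there is an open set of problems on which no choice gives more than quadratic convergence near the solution. In contrast, for almost every problem with no constant term and $m\ge 2n+1$, most nearby initial guesses admit a choice that converges cubically. For Gaussian test problems with $n\ge4$ fixed and $m\to\infty$, with probability tending to one, the best choice reaches the exact solution from most nearby initial guesses in four steps, and no choice does so in three. The accelerating choices depend on the solution, so they describe the limits of the method and are not practical algorithms.

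**Keywords.** Inverse problem, singular value, Newton's method, Cayley transform, lower bound, finite termination

**AMS subject classifications.** 15A29, 15A18, 65F18

## 1 Introduction

Fix real $m\times n$ matrices $A_0,\ldots,A_n$ with $m\ge n\ge2$, and put

$$A(\mathbf c)=A_0+\sum_{j=1}^n c_jA_j. \tag{1}$$

The inverse singular value problem (ISVP) asks for a vector $\mathbf c^*$ such that $A(\mathbf c^*)$ has prescribed singular values $\sigma_1^*,\ldots,\sigma_n^*$. We call the problem *linear* if $A_0=0$. We assume that $\sigma_1^*>\cdots>\sigma_n^*>0$ and that the Jacobian $J(\mathbf c^*)$ of the singular values is nonsingular at the solution.

Chu [3] introduced a Newton-type method that updates approximate singular vectors by Cayley transforms. Bai, Morini, and Xu [1] proved that its root-convergence rate is at least two. Bai and Xu [2] allowed inexact solves and obtained rate at least $\beta$, where $\beta\in(1,2]$ sets the tolerance. Later work includes an Ulm-like method [12], two-step methods [5, 8, 9], and a globalized method with local order $\beta$ [13]. The two-step methods of [8, 9] are cubic, at the price of a second correction in each iteration.

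When $m\ge n+2$, the step of Chu's method is not unique: one skew-symmetric block of order $m-n$ is free. It is set to zero in [2, 3, 13]. Referring to [1], Bai and Xu [2, Section 2] note that the allocation of these entries affects the speed. We know of no result on whether any allocation can raise the order.

In this paper we prove the following. The terms "almost every" and "most" are defined in Section 3.

- **A barrier.** On an explicit nonempty open set of problems, no allocation gives order above two near $\mathbf c^*$. Even an arbitrary update of the left singular vectors does not help (Theorem 4.5).
- **The customary choice.** If $m>n$, the zero allocation has rate exactly two for almost every problem and almost every nearby initial guess. The same holds within the linear class (Theorem 4.6).
- **Cubic convergence.** For almost every linear problem with $m\ge2n+1$, most initial guesses admit an allocation with Q-order three (Theorem 4.8).
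- **Exactly four steps.** Take the Gaussian test model of [2] with $n\ge4$ fixed and $m\to\infty$. With probability tending to one, for most initial guesses, the least number of steps in which some allocation reaches $\mathbf c^*$ is four (Theorem 5.1).

Thus the zero allocation has the optimal worst-case order, although it is not optimal on large classes of problems.

Section 2 recalls the method, and Section 3 restores its free entries. Section 4 contains the analysis, Section 5 treats the Gaussian model, and Section 6 lists open questions.

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product, and $\|\cdot\|_2$ for the spectral norm. The symmetric and skew-symmetric parts of $M$ are $\operatorname{sym}M$ and $\operatorname{skew}M$, and $[M,N]=MN-NM$. The matrix $(M;N)$ has $M$ stacked above $N$. The diagonal of $M$ is the vector $\operatorname{diag}M$, and $\operatorname{Diag}d$ is the diagonal matrix formed from $d$. The $E_{ij}$ are matrix units and $\mathbf 1$ is the all-ones vector. Finally,

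$$p=m-n,\quad \Sigma=\operatorname{Diag}\boldsymbol\sigma^*,\quad \Sigma_*=(\Sigma;0),\quad A_*=A(\mathbf c^*),\quad \mathscr D=\operatorname{span}\{A_1,\ldots,A_n\}.$$

## 2 The Newton-type Method

The method maintains orthogonal matrices $U_k$ and $V_k$, and hence a matrix $X_k=U_k\Sigma_*V_k^T$ with the prescribed singular values. It seeks $\mathbf c^{k+1}$ and skew-symmetric $H_k$, $K_k$ such that

$$U_k^TA(\mathbf c^{k+1})V_k=\Sigma_*+T_k,\qquad T_k=H_k\Sigma_*-\Sigma_*K_k. \tag{2}$$

Since $T_k$ has zero diagonal, $\mathbf c^{k+1}$ solves the Jacobian equation

$$\operatorname{diag}\big(U_k^TA(\mathbf c^{k+1})V_k\big)=\boldsymbol\sigma^*, \tag{3}$$

whose matrix is $[J_k]_{ij}=[U_k^TA_jV_k]_{ii}$. For $i<j\le n$, expanding the squares gives

$$[T_k]_{ij}^2+[T_k]_{ji}^2\ge(\sigma_i^*-\sigma_j^*)^2\big([H_k]_{ij}^2+[K_k]_{ij}^2\big). \tag{4}$$

So (2) determines $K_k$ and the blocks $H_{11}$, $H_{21}$ in

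$$H_k=\begin{bmatrix}H_{11}&-H_{21}^T\\ H_{21}&Z_k\end{bmatrix}.$$

It places no condition on the skew-symmetric $p\times p$ block $Z_k$. With $\operatorname{Cay}(H)=(I+\frac12H)(I-\frac12H)^{-1}$, the step ends with

$$U_{k+1}=U_k\operatorname{Cay}(H_k),\qquad V_{k+1}=V_k\operatorname{Cay}(K_k). \tag{5}$$

## 3 The Newton-type Method with Free Entries

**Algorithm F**

1. *Given $\mathbf c^0$, take $U_0$ and $V_0$ from a singular value decomposition of $A(\mathbf c^0)$.*
2. *For $k=0,1,2,\ldots$:*

   (a) *Solve (3) for $\mathbf c^{k+1}$.*

   (b) *Obtain $H_{11}$, $H_{21}$ and $K_k$ from (2).*

   (c) *Choose any skew-symmetric $Z_k$.*

   (d) *Update $U_k$ and $V_k$ by (5).*

We call the sequence $\{Z_k\}$ an *allocation*. It may be unbounded, and it may depend on all the data and on $\mathbf c^*$.

**Remark 3.1** The zero allocation is the horizontal choice in the geometry of the Stiefel manifold [4]. It gives Algorithm I of [2], and also Algorithm II of [2] with zero residuals. Zero residuals pass every stopping test. Our lower bounds therefore also limit what can be guaranteed for the inexact method, whatever its tolerance.

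**Definition 3.2** Fix $\mathbf c^*$ and $A_*$.

1. *Almost every problem* means Lebesgue almost every $(A_1,\ldots,A_n)$, with $A_0=A_*-\sum c_j^*A_j$.
2. For $\mathbf c^*\ne0$, *almost every linear problem* refers to Lebesgue measure on the affine space $\sum c_j^*A_j=A_*$.
3. A property holds for *most initial guesses* if almost every $h\in\mathbb R^n$ has a neighborhood $\mathscr N$ and a number $t_0>0$ such that the property holds for $\mathbf c^0=\mathbf c^*+th'$ whenever $h'\in\mathscr N$ and $0<t<t_0$.

In the last case, the property holds on a fraction of the ball $\|\mathbf c^0-\mathbf c^*\|<r$ that tends to one as $r\to0$. Root-convergence rates are those of [10, Chapter 9]. In particular, the rate is exactly two if $\|\mathbf c^k-\mathbf c^*\|^{1/2^k}$ has a limit in $(0,1)$.

## 4 Convergence Analysis

Algorithm F is invariant under orthogonal changes of basis, so we assume $A_*=\Sigma_*$. Let $\mathscr L=\{D\Sigma^{-1}:D\in\mathscr D\}$. Since $J(\mathbf c^*)$ is nonsingular, each $d\in\mathbb R^n$ determines a unique element

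$$(P(d);Q(d))\in\mathscr L,\qquad P(d)\in\mathbb R^{n\times n},\quad \operatorname{diag}P(d)=d.$$

The linear maps $P$, $Q$ and the matrix $J(\mathbf c^*)$ are smooth coordinates on the set of problems. The linear class is given by $J(\mathbf c^*)\mathbf c^*=\boldsymbol\sigma^*$ together with

$$P(\mathbf 1)=I,\qquad Q(\mathbf 1)=0. \tag{6}$$

Changing $J(\mathbf c^*)$ only reparametrizes (1). In both classes it therefore suffices to consider almost every pair $(P,Q)$.

Next we introduce coordinates for $X_k$. Let $\xi=(L,R,B)$, where $L,R\in\mathbb R^{n\times n}$ are skew-symmetric and $B\in\mathbb R^{p\times n}$. Put

$$U(\xi)=\exp\begin{bmatrix}L&-B^T\\B&0\end{bmatrix},\qquad V(\xi)=\exp R,\qquad \widetilde R=\Sigma R\Sigma^{-1}.$$

Then

$$X(\xi):=U(\xi)\Sigma_*V(\xi)^T=\Sigma_*+(L-\widetilde R;\,B)\Sigma+O(\|\xi\|^2). \tag{7}$$

Because the $\sigma_i^*$ are distinct, $R\mapsto\operatorname{sym}\widetilde R$ is a bijection onto the symmetric matrices with zero diagonal. Hence $(L,R)\mapsto L-\widetilde R$ is a bijection onto all matrices with zero diagonal. It follows that $X(\xi)$ is an analytic chart at $\Sigma_*$ of the manifold of matrices with singular values $\boldsymbol\sigma^*$.

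If $X_k=X(\xi)$, then $U_k=U(\xi)(S\oplus O)$ and $V_k=V(\xi)S$, where $S$ is a diagonal sign matrix and $O$ is orthogonal. Replacing $(U_k,V_k,Z_k)$ by $(U(\xi),V(\xi),OZ_kO^T)$ changes neither $\mathbf c^{k+1}$ nor $X_{k+1}$. We may thus write one step as

$$\xi_{k+1}=\Phi(\xi_k,Z_k).$$

We specify initial guesses by $A(\mathbf c^0)=\Sigma_*+t(P(h);Q(h))\Sigma$. This matrix has singular values $\boldsymbol\sigma^*+t\Sigma h+O(t^2)$. Consequently $\xi_0$, which is analytic in $(t,h,P,Q)$, satisfies

$$\xi_0=t\eta_0+O(t^2),\quad \eta_0=(L_0,R_0,B_0),\quad L_0-\widetilde R_0=P(h)-\operatorname{Diag}h,\quad B_0=Q(h). \tag{8}$$

### 4.1 Preliminary Lemmas

Let $e_k=\|X_k-A_*\|$.

**Lemma 4.1** *There is a constant $C$ such that every step satisfies $e_k^2\le C\|\mathbf c^{k+1}-\mathbf c^*\|$. If $e_k$ is small, then $J_k$ is nonsingular and $\|\mathbf c^{k+1}-\mathbf c^*\|\le Ce_k^2$.*

**Proof:** By (3), $\langle X_k,A(\mathbf c^{k+1})\rangle=\|\boldsymbol\sigma^*\|^2$. Also $\langle X_k,A_*\rangle=\|\boldsymbol\sigma^*\|^2-\frac12e_k^2$. Hence $\frac12e_k^2=\langle X_k,A(\mathbf c^{k+1})-A_*\rangle$, which gives the first bound.

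For small $e_k$, the matrix $J_k$ is close to $J(\mathbf c^*)$, and

$$J_k(\mathbf c^{k+1}-\mathbf c^*)=\boldsymbol\sigma^*-\operatorname{diag}\big(U(\xi_k)^T\Sigma_*V(\xi_k)\big).$$

The right side has no constant or linear term in $\xi_k$. □

The next lemma computes the quadratic part of a step.

**Lemma 4.2** *The map $\Phi$ is analytic near $(0,0)$, and $\Phi(0,Z)=0$. Its Taylor series begins with the quadratic map $\Psi(\xi,Z)=(L_+,R_+,B_+)$ defined by*

$$F=L^2-2L\widetilde R+\widetilde R^2,\qquad d=\tfrac12\operatorname{diag}(B^TB-F), \tag{9}$$

$$L_+-\widetilde R_+=P(d)+\tfrac12(F-B^TB), \tag{10}$$

$$B_+=Q(d)+\tfrac12B(L-2\widetilde R)-\tfrac12ZB. \tag{11}$$

**Proof:** Analyticity follows from the nonsingularity of $J(\mathbf c^*)$. At $\xi=0$ only the block $Z$ can be nonzero, and it does not move $\Sigma_*$.

By Lemma 4.1, $D=A(\mathbf c^{k+1})-\Sigma_*$ is $O(\|\xi\|^2)$. So (2) gives $(H_{11},K_k,H_{21})=-\xi+O(\|\xi\|^2)$. Insert $\operatorname{Cay}(H)=I+H+\frac12H^2+O(\|H\|^3)$ in (5). Up to terms of degree three in $(\xi,Z)$,

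$$\begin{aligned}X_{k+1}&=A(\mathbf c^{k+1})+\tfrac12\big(H_k^2\Sigma_*-2H_k\Sigma_*K_k+\Sigma_*K_k^2\big)\\&=\Sigma_*+D+\tfrac12\big(F-B^TB;\ B(L-2\widetilde R)-ZB\big)\Sigma.\end{aligned}$$

Compare this with (7). The diagonal shows that the quadratic part of $D$ is $(P(d);Q(d))\Sigma$. The remaining entries give (10) and (11). □

Two identities will be useful. Put $Y=\operatorname{skew}(L-\widetilde R)$. Then $F=L^2+\widetilde R^T\widetilde R-2Y\widetilde R$ and $\operatorname{tr}(\Sigma^2F)=-\|L\Sigma-\Sigma R\|^2$. Therefore

$$\operatorname{skew}F=-2\operatorname{skew}(Y\widetilde R),\qquad 2\sum_i(\sigma_i^*)^2d_i=\|L\Sigma-\Sigma R\|^2+\|B\Sigma\|^2. \tag{12}$$

Lemma 4.2 also shows that the following rescaled maps extend analytically to $t=0$, with the stated values:

$$t^{-2}\Phi(t\xi,tZ)\big|_{t=0}=\Psi(\xi,Z),\qquad t^{-3}\Phi(t^2\xi,tZ)\big|_{t=0}=(0,0,-\tfrac12ZB). \tag{13}$$

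For large allocations we need a separate estimate.

**Lemma 4.3** *For small $\xi$, uniformly over all skew-symmetric $Z$, the point $\xi_+=\Phi(\xi,Z)$ is defined and is $O(\|\xi\|)$. Its first two components satisfy (10) with an error $O(\|\xi\|^3+\|\xi\|\|\xi_+\|)$.*

**Proof:** Put $N=(I-\frac12Z)^{-1}H_{21}$ and $S=I-\frac12H_{11}+\frac14H_{21}^TN$. Block elimination shows that the first $n$ columns of $\operatorname{Cay}(H_k)$ are $(2S^{-1}-I;\,NS^{-1})$. Since $\|(I-\frac12Z)^{-1}\|_2\le1$, the matrix $W=N-H_{21}$ is $O(\|\xi\|)$.

Passing from the allocation $0$ to $Z$ changes these columns by $(0;W)+O(\|\xi\|\|W\|)$ and leaves $V_{k+1}$ unchanged. Thus

$$\xi_+=\Phi(\xi,0)+(0,0,W)+O(\|\xi\|\|W\|).$$

It follows that $\|W\|=O(\|\xi_+\|+\|\xi\|^2)$. Now apply Lemma 4.2 to $\Phi(\xi,0)$. □

If $B$ has rank $n$, then

$$\{ZB: Z^T=-Z\}=\{W: B^TW\text{ is skew-symmetric}\}. \tag{14}$$

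Indeed, one can take $Z=WB^\dagger-(WB^\dagger)^T-(B^\dagger)^TB^TWB^\dagger$, where $\dagger$ denotes the pseudoinverse. The last lemma shows that the free block controls the next Gram matrix.

**Lemma 4.4** *Let $p\ge n+1$, and let $B\in\mathbb R^{p\times n}$ have $n$ distinct positive singular values. Let $C\in\mathbb R^{p\times n}$ and a symmetric $S$ be given. For all large $g$, the map*

$$Z\mapsto(C-\tfrac12ZB)^T(C-\tfrac12ZB)$$

*from skew-symmetric to symmetric matrices takes the value $gI+S$ at a point where its derivative is surjective.*

**Proof:** Put $g=\varepsilon^{-2}$ and $Z=-2z/\varepsilon$. The equation becomes

$$(zB+\varepsilon C)^T(zB+\varepsilon C)=I+\varepsilon^2S.$$

By the implicit function theorem, it suffices to solve it at $\varepsilon=0$ with surjective derivative in $z$.

Choose coordinates in which $B=(B';0)$ with $B'$ square. Let $\mu_1>\cdots>\mu_n$ be the eigenvalues of $M=(B'B'^T)^{-1}$. Set $\mu_{n+1}=0$ and $q=\lceil n/2\rceil$. Take a skew-symmetric $n\times n$ matrix $z'$ such that $-z'^2$ has the double eigenvalues $\mu_2,\mu_4,\ldots$, and a simple zero eigenvalue if $n$ is odd. For $j\le q$, pick a unit eigenvector $v_j$ for $\mu_{2j}$, and put

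$$b=\sum_{j=1}^qb_jv_j,\qquad b_j^2=\frac{\prod_{i=1}^q(\mu_{2i-1}-\mu_{2j})}{\prod_{i\ne j}(\mu_{2i}-\mu_{2j})}>0.$$

This is Löwner's formula (see [6]). On the span of the $v_j$, the matrix $-z'^2+bb^T$ has characteristic polynomial $\prod_i(x-\mu_{2i-1})$, as evaluation at $x=\mu_{2j}$ confirms. On the orthogonal complement it has the eigenvalues $\mu_{2j}$ with $2j\le n$. After an orthogonal similarity, we may therefore assume $-z'^2+bb^T=M$. Then

$$z=\begin{bmatrix}z'&-b\\b^T&0\end{bmatrix}\oplus0$$

satisfies $(zB)^T(zB)=I$.

Suppose that a symmetric $\Lambda$ is orthogonal to the range of the derivative, and put $N=B\Lambda B^T$. Then $Nz^T$ is symmetric, so $zN=-Nz$. Thus the range of $N$ is a $z$-invariant subspace of $\mathbb R^n\times\{0\}$. Such a subspace is $z'$-invariant and orthogonal to $b$. If it were nonzero, it would contain a whole eigenspace of $z'^2$, and hence some $v_j$. This contradicts $b_j\ne0$. So $N=0$ and $\Lambda=0$. □

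### 4.2 Lower Bounds

The first bound rests on the fact that $X_{k+1}^TX_{k+1}$ does not depend on $U_{k+1}$. Put

$$\delta=\min_{i<n}(\sigma_i^*-\sigma_{i+1}^*),\qquad\kappa=1+2\sigma_1^*/\delta,\qquad G(D)=A_*^TD+D^TA_*.$$

**Theorem 4.5** *Suppose that*

$$\kappa\,|\operatorname{tr}G(D)|<\|G(D)\|\qquad\text{for all nonzero }D\in\mathscr D. \tag{15}$$

*Then there are $\gamma,\epsilon>0$ such that, for every initial guess, every allocation and every $k\ge1$,*

$$\|\mathbf c^k-\mathbf c^*\|\le\epsilon\quad\Longrightarrow\quad\|\mathbf c^{k+1}-\mathbf c^*\|\ge\gamma\|\mathbf c^k-\mathbf c^*\|^2.$$

*This remains true if the matrices $U_{k+1}$ in (5) are replaced by arbitrary orthogonal matrices. For all $m\ge n\ge2$, condition (15) holds on a nonempty open set of problems.*

**Proof:** By compactness, there is $\rho<1/\kappa$ with $|\operatorname{tr}G(D)|\le\rho\|G(D)\|$ on $\mathscr D$. Consider a step with small $e_k$. Write $T=T_k$, $K=K_k$ and $D=A(\mathbf c^{k+1})-A_*$. By Lemma 4.1, $D=O(e_k^2)$ and $\|T\|=e_k+O(e_k^2)$. By (4),

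$$\|K\|_2^2\le\sum_{i<j}K_{ij}^2\le\|T\|^2/\delta^2.$$

Since $\Sigma_*^TT+T^T\Sigma_*=[K,\Sigma^2]$, equations (2) and (5) give

$$\begin{aligned}V_k^TA(\mathbf c^{k+1})^TA(\mathbf c^{k+1})V_k&=\Sigma^2+[K,\Sigma^2]+T^TT,\\ V_k^TX_{k+1}^TX_{k+1}V_k&=\Sigma^2+[K,\Sigma^2]+\tfrac12[K,[K,\Sigma^2]]+O(e_k^3).\end{aligned}$$

With $M=V_k\big(T^TT-\frac12[K,[K,\Sigma^2]]\big)V_k^T$, we obtain

$$X_{k+1}^TX_{k+1}-A_*^TA_*=G(D)-M+O(e_k^3). \tag{16}$$

Here $\operatorname{tr}M=\|T\|^2$, and $\|M\|\le\|T\|^2+2\sigma_1^*\|K\|_2\|T\|\le\kappa\|T\|^2$. Hence

$$\|T\|^2\le|\operatorname{tr}G(D)|+\sqrt n\,\|G(D)-M\|\le\rho\kappa\|T\|^2+(\rho+\sqrt n)\|G(D)-M\|.$$

The left side of (16) has norm at most $2\sigma_1^*e_{k+1}$. As $\rho\kappa<1$, there is $\gamma_1>0$ such that $e_{k+1}\ge\gamma_1e_k^2$ whenever $e_k$ is small.

If $\|\mathbf c^k-\mathbf c^*\|$ is small, then so is $e_{k-1}$, by Lemma 4.1. The same lemma yields

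$$\|\mathbf c^{k+1}-\mathbf c^*\|\ge C^{-1}e_k^2\ge C^{-1}\gamma_1^2e_{k-1}^4\ge C^{-3}\gamma_1^2\|\mathbf c^k-\mathbf c^*\|^2.$$

The solution depends continuously on the data, so (15) is an open condition. For an example, take $A_0=\Sigma_*$ and $\mathbf c^*=0$. Let $A_j$ have upper block $\frac12\Sigma^{-1}G_j$ and any lower block, where

$$G_j=E_{jj}-E_{j+1,j+1}\quad(j<n),\qquad G_n=\kappa^{-1}E_{11}+E_{12}+E_{21}.$$

The diagonals of the $G_j$ are independent, so $J(\mathbf c^*)$ is nonsingular. For nonzero $D=\sum c_jA_j$, we have $G(D)=\sum c_jG_j\neq0$. Moreover $\kappa|\operatorname{tr}G(D)|=|c_n|$ and $\|G(D)\|\ge\sqrt2|c_n|$. This proves (15). □

In particular, under (15), a run with $\mathbf c^1\ne\mathbf c^*$ that stays within $\epsilon$ of $\mathbf c^*$ never reaches it and cannot converge with rate above two. Linear problems do not satisfy (15), as $D=A_*$ shows. The zero allocation is nevertheless only quadratic for almost all of them.

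**Theorem 4.6** *Let $m>n$. For almost every problem, and for almost every linear problem, the zero allocation has root-convergence rate exactly two for almost every $\mathbf c^0$ near $\mathbf c^*$.*

**Proof:** We use the potential of a superattracting fixed point, as in [7]. Two facts about a connected plane domain are needed [11].

- A decreasing limit of subharmonic functions is subharmonic or identically $-\infty$.
- A subharmonic function that is not identically $-\infty$ is finite at almost every real point of the domain.

Consider first $P(d)=\operatorname{Diag}d$ and $Q(d)=(d_1-d_2)E_{11}$, which satisfies (6). Take $h=(1,0,\ldots,0)^T$ and a small $t>0$. Then $V_k=I$, and $U_k$ is a rotation by an angle $\theta_k$ in the coordinates $1$ and $n+1$, with $\theta_0\ne0$. Lemma 4.2 gives $\theta_{k+1}=\frac12\theta_k^2+O(\theta_k^3)$. So $2^{-k}\log\|\xi_k\|$ is bounded below in this example.

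Now let $(P,Q)$ range over a compact cube, in either class, that contains the example. The maps $\Phi(\cdot,0)$ and $\xi_0$ extend holomorphically. Hence there are a constant $C_1$ and a product $\Omega$ of connected plane domains in the variables $(P,Q,th)$, containing the cube times $\{0\}$, on which all $\xi_k$ are holomorphic and

$$C_1\|\xi_0\|<1,\qquad\|\xi_{k+1}\|\le C_1\|\xi_k\|^2.$$

The functions $2^{-k}\log(C_1\|\xi_k\|)$ decrease to a function $u<0$. In each variable separately, $u$ is subharmonic or identically $-\infty$. By the example, it is finite somewhere in $\Omega$. Applying the second fact to one variable at a time, Fubini's theorem shows that $u$ is finite at almost every real point of $\Omega$. At such a point Lemma 4.1 gives

$$\|\mathbf c^k-\mathbf c^*\|^{1/2^k}\to\exp(u)\in(0,1).$$

Countably many cubes exhaust each class. □

Our third bound concerns the number of steps needed to reach $\mathbf c^*$ exactly.

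**Theorem 4.7** *Let $n\ge4$ and $m\ge2n$. For almost every problem and most initial guesses, no allocation gives $\mathbf c^3=\mathbf c^*$.*

**Proof:** Let $(L_1,R_1)$ be the first two components of $\Psi(\eta_0,0)$, and let $F_1$ be the corresponding matrix in (9). Consider the condition

$$d\mapsto\operatorname{skew}P(d)\text{ is injective, and its range does not contain }\operatorname{skew}F_1. \tag{17}$$

It says that a matrix with entries polynomial in $(P,Q,h)$ has full column rank. If it holds at one point, it therefore holds on an open set of full measure.

To find such a point, take $Y=E_{12}-E_{21}$ and let $R$ be a small nonzero multiple of $E_{23}-E_{32}$. Then $\operatorname{skew}(Y\widetilde R)$ is a nonzero multiple of $E_{13}-E_{31}$. Since $n(n-1)/2\ge n+1$, we can choose $P$ with $\operatorname{sym}P(d)=\operatorname{Diag}d$ and $\operatorname{skew}P(\mathbf 1)=Y$, such that $\operatorname{skew}P$ is injective and its range omits $E_{13}-E_{31}$.

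Choose $B$ with $B^TB=2I+2\operatorname{sym}\widetilde R$. At $(0,0,B)$, equation (10) gives $L_+-\widetilde R_+=Y-\operatorname{sym}\widetilde R$, so $R_+=R$. By (12) and the homogeneity of $\Psi$, condition (17) holds when $h\ne0$ and $Q(h)$ is a large multiple of $B$.

Assume (17), and suppose that $\mathbf c^3=\mathbf c^*$. Write $\xi_1=(L,R,B)$, and define $F$ and $d$ from $\xi_1$ by (9). Lemma 4.3 gives $\xi_1=O(t)$ and

$$(L,R)=t^2(L_1,R_1)+O(t^3+t\|\xi_1\|). \tag{18}$$

In particular, $F=O(t^4)$. Lemma 4.1 gives $\xi_2=0$. Applying Lemma 4.3 again and taking skew-symmetric parts, we find

$$\operatorname{skew}P(d)+\tfrac12\operatorname{skew}F=O(\|\xi_1\|^3). \tag{19}$$

By (12), (17) and (19),

$$\|\xi_1\|^2=O(\|d\|)=O(t^4+\|\xi_1\|^3).$$

Thus $\xi_1=O(t^2)$, and (18) gives $F=t^4F_1+O(t^5)$. After division by $t^4$, equation (19) places $\operatorname{skew}F_1$ within $O(t)$ of the range of $\operatorname{skew}P$. This contradicts (17) for small $t$. All estimates are locally uniform in $h$. □

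### 4.3 Cubic Convergence for Linear Problems

The idea is to steer $X_2$ onto a great circle through $A_*$. Suitable allocations then keep the iterates on this circle, where the quadratic error vanishes.

**Theorem 4.8** *Let $m\ge2n+1$. For almost every linear problem and most initial guesses, there are $Z_0$ and $Z_1$ such that, with*

$$Z_k=-H_{21}H_{11}H_{21}^\dagger\qquad(k\ge2), \tag{20}$$

*Algorithm F converges to $\mathbf c^*$ cubically. More precisely, the relative errors $r_k=\|\mathbf c^k-\mathbf c^*\|/\|\mathbf c^*\|$ satisfy $r_{k+1}/r_k^3\to1/4$.*

**Proof:** We use two properties, both valid for almost every $(P,Q)$ satisfying (6): some $Q(h)$ has $n$ distinct positive singular values, and some $\operatorname{sym}P(d)$ has $n$ distinct eigenvalues. The first then holds for almost every $h$. Fix such an $h$.

*Steering the quadratic model.* Write $\eta_{j+1}=\Psi(\eta_j,z_j)$ and $\eta_j=(L_j,R_j,B_j)$ for $j=0,1$, with the same notation for the components of $\eta_2$. The matrix $F_1$ associated with $\eta_1$ does not depend on $z_0$. Choose $a\in\mathbb R^n$ such that

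$$S=\operatorname{sym}F_1+2\operatorname{sym}P(a)$$

has distinct eigenvalues. By Lemma 4.4, for a large $g$ we can choose $z_0$ with $B_1^TB_1=gI+S$.

In the next step $d=a+\frac g2\mathbf 1$. By (6), the right side of (10) is skew-symmetric, so $R_2=0$. A variation of $B_1^TB_1$ with zero diagonal changes $\operatorname{sym}\widetilde R_2$ by half that variation. Hence $z_0\mapsto R_2$ has surjective derivative.

The matrix $B_1$ has distinct positive singular values, and $(L_2,R_2)$ does not depend on $z_1$. By Lemma 4.4, for a large $g'$ we can choose $z_1$ with $B_2^TB_2=g'I+L_2^2$, again with surjective derivative.

*Passing to the algorithm.* Use the allocations $Z_0=tz_0$ and $Z_1=t^2z_1$. By (8) and (13), $t^{-4}\xi_2$ is analytic at $t=0$ with value $\eta_2$. Let $R(\xi_2)$ be the second component of $\xi_2$, and let $U_{11}$ be the leading $n\times n$ block of $U(\xi_2)$. Consider the equations

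$$t^{-4}R(\xi_2)=0,\qquad 2t^{-8}(\operatorname{sym}U_{11}-I)+g'I=0.$$

They extend analytically to $t=0$, where they read $R_2=0$ and $L_2^2-B_2^TB_2+g'I=0$. At the solution just constructed, their derivative in $(z_0,z_1)$ is block triangular with surjective diagonal blocks. They are therefore solvable for all small $t>0$ and all directions near $h$. We obtain

$$V(\xi_2)=I,\qquad\operatorname{sym}U_{11}=(\cos\theta_2)I,\qquad\cos\theta_2=1-\tfrac12g't^8.$$

*The invariant circle.* Let $E=(I;0)$, and write the first $n$ columns of $U(\xi_2)$ as $E\cos\theta_2+W\sin\theta_2$. Then $E^TW$ is skew-symmetric, and orthonormality gives $W^TW=I$. The block rows $[E\ \ W]$ and $[W\ \ {-E}]$ have the same Gram matrix. So their common range has an isometry $\mathcal J$ with $\mathcal JE=W$ and $\mathcal JW=-E$. It satisfies $\mathcal J^2=-I$ there. Extending it by zero gives a skew-symmetric matrix with $X_2=\exp(\theta_2\mathcal J)\Sigma_*$.

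Suppose that $X_k=\exp(\theta_k\mathcal J)\Sigma_*$ with $\theta_k$ small and nonzero. Since the problem is linear,

$$A(\mathbf c^*/\cos\theta_k)=\Sigma_*/\cos\theta_k=X_k-(\tan\theta_k)\mathcal JX_k.$$

Thus (2) is solved by

$$\mathbf c^{k+1}=\mathbf c^*/\cos\theta_k,\qquad H_k=-(\tan\theta_k)U_k^T\mathcal JU_k,\qquad K_k=0,$$

and this solution is unique apart from its free block.

That block is (20). Indeed, $H_k^2E=-(\tan^2\theta_k)E$ gives $Z_kH_{21}=-H_{21}H_{11}$. The range of $H_k$ is spanned by the columns of $E$ and $H_kE$, so $Z_k$ vanishes on the orthogonal complement of the range of $H_{21}$.

Finally, (5) gives $X_{k+1}=\exp(\theta_{k+1}\mathcal J)\Sigma_*$ with

$$\theta_{k+1}=\theta_k-2\arctan\big(\tfrac12\tan\theta_k\big)=-\tfrac14\theta_k^3+O(\theta_k^5).$$

Since $r_{k+1}=\sec\theta_k-1\sim\frac12\theta_k^2$, the result follows. □

### 4.4 Finite Termination

We now give an algebraic criterion under which three allocations remove the whole error.

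**Theorem 4.9** *Let $m\ge6n$. Let $(P';Q')$ and $(P'';Q'')$ belong to $\mathscr L$, let $R$ be skew-symmetric, and let $B\in\mathbb R^{p\times n}$. Put $Y=\operatorname{skew}P'$ and $L=Y+\operatorname{skew}\widetilde R$, and define $F$ by (9). Suppose that:*

1. *$\operatorname{sym}(P'+\widetilde R)$ is positive definite;*
2. *$B^TB=F+2P''$, and $B^T\big(2Q''+B(L-2\widetilde R)\big)$ is skew-symmetric;*
3. *the $2n$ columns of $B$ and $Q''$ are linearly independent;*
4. *the matrices $\operatorname{skew}(Y\Sigma S\Sigma^{-1})$ with $S^T=-S$, together with the matrices $\operatorname{skew}P(d)$, span all skew-symmetric matrices.*

*Then, for most initial guesses, some allocation gives $\mathbf c^4=\mathbf c^*$.*

**Proof:** Since $Q''$ has rank $n$, so does $B_0=Q(h)$ for almost every $h$. Fix such an $h$. Put $t=\tau^2$, and use the allocations $\tau z_0$, $\tau^3z_1$ and $\tau^6z_2$. By (13), $\tau^{-12}\xi_3$ is analytic at $\tau=0$ with value $\eta_3=(L_3,R_3,B_3)$, where

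$$\eta_1=(0,0,-\tfrac12z_0B_0),\qquad\eta_2=\Psi(\eta_1,z_1),\qquad\eta_3=\Psi(\eta_2,z_2).$$

It suffices to find $(z_0,z_1,z_2)$ at which $\eta_3$ vanishes and has surjective derivative. The implicit function theorem then gives $\xi_3=0$ for small $\tau$ and directions near $h$. Lemma 4.1 then gives $\mathbf c^4=\mathbf c^*$.

*A zero of $\eta_3$.* By condition 1 and $p\ge5n$, there is $B_1$ with $B_1^TB_1=2\operatorname{sym}(P'+\widetilde R)$ whose columns are orthogonal to those of $B_0$, $Q'$, $Q''$ and $B$. By (14), some $z_0$ gives $\eta_1=(0,0,B_1)$.

In the next step $d=\operatorname{diag}P'$, and the right side of (10) equals $Y-\operatorname{sym}\widetilde R=L-\widetilde R$. Since $B_1^T(B-Q')=0$, some $z_1$ gives $\eta_2=(L,R,B)$.

In the last step $d=\operatorname{diag}P''$, by condition 2. That condition makes (10) vanish and, through (14), provides $z_2$ with

$$z_2B=2Q''+B(L-2\widetilde R). \tag{21}$$

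Thus $\eta_3=0$.

*Surjectivity.* Dots denote first variations. By (14), varying $z_1$ can add to $B$ any matrix whose columns are orthogonal to those of $B_1$, without changing $(L,R)$. We use four kinds of variation.

(a) Varying $z_2$ fixes $(L_3,R_3)$ and produces every $\dot B_3$ for which $B^T\dot B_3$ is skew-symmetric.

(b) Let $Q^\perp=(I-BB^\dagger)Q''$, and take $\dot B=Q^\perp S$ with $S$ arbitrary. This fixes $B^TB$, and hence $(L_3,R_3)$, to first order. By (11) and (21),

$$B^T\dot B_3=\tfrac12(z_2B)^T\dot B=(Q^\perp)^TQ^\perp S.$$

By condition 3, this can be any matrix. So (a) and (b) together produce all variations $(0,0,\dot B_3)$.

(c) Taking $\dot B=BS$ produces every symmetric variation of $B^TB$. By (10), the variation of $L_3-\widetilde R_3$ can then be any matrix with zero diagonal whose skew-symmetric part lies in the range of $\operatorname{skew}P$.

(d) Varying $z_0$ so that $\dot B_1=B_1S$ produces every symmetric variation of $B_1^TB_1$. Those with zero diagonal fix $Y$ and vary $R$ arbitrarily. By (10) and (12), the skew-symmetric part of the variation of $L_3-\widetilde R_3$ is $-\operatorname{skew}(Y\Sigma\dot R\Sigma^{-1})$, modulo the range of $\operatorname{skew}P$.

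By condition 4, (c) and (d) produce every variation of $(L_3,R_3)$. Hence the derivative is surjective. □

## 5 Random Test Problems

The experiments in [2] use Gaussian basis matrices and prescribe the singular values of $A(\mathbf c^*)$ for a chosen $\mathbf c^*$. We analyze this model for tall matrices. The result is asymptotic in $m$ and does not cover the particular sizes tested in [2].

**Theorem 5.1** *Fix $n\ge4$ and $\mathbf c^*\ne0$. Let $A_0,\ldots,A_n$ have independent standard normal entries, and prescribe the singular values of $A(\mathbf c^*)$. With probability tending to one as $m\to\infty$, the following hold.*

1. *For most initial guesses, the least $k$ for which some allocation gives $\mathbf c^k=\mathbf c^*$ is $k=4$.*
2. *For almost every initial guess near $\mathbf c^*$, the zero allocation has root-convergence rate exactly two.*

**Proof:** After an orthogonal recombination of $A_1,\ldots,A_n$, we may assume $\mathbf c^*=(c,0,\ldots,0)^T$ with $c>0$. Put $s=\sqrt{1+c^2}$ and $\alpha=s/c$. The matrices

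$$\Xi_1=(A_1-cA_0)/s,\qquad\Xi_j=A_j\quad(j\ge2)$$

are independent standard Gaussian matrices, independent of $A_*$. Moreover $A_1=cs^{-2}(A_*+\alpha\Xi_1)$.

Given $A_*$, the tuple $(A_1,\ldots,A_n)$ therefore has a density. So, for $m\ge2n$, our standing assumptions and the conclusions of Theorems 4.6 and 4.7 hold almost surely. An iterate equal to $\mathbf c^*$ stays there, by Lemmas 4.1 and 4.3. It remains to verify the conditions of Theorem 4.9.

Write $\Xi_j=(N_j;M_j)$ in the singular vector bases of $A_*$. These blocks are still independent standard Gaussian matrices, independent of $\Sigma$. Put $\varepsilon=1/\sigma_1^*$ and $\Lambda=\sigma_1^*\Sigma^{-1}$. Then $\mathscr L$ is spanned by

$$D_1=(I+\varepsilon\alpha N_1\Lambda;\ \varepsilon\alpha M_1\Lambda),\qquad D_j=(\varepsilon N_j\Lambda;\ \varepsilon M_j\Lambda)\quad(j\ge2).$$

By the law of large numbers, in probability,

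$$\varepsilon\to0,\qquad\Lambda\to I,\qquad\varepsilon^2M_i^TM_j\to\delta_{ij}s^{-2}I. \tag{22}$$

The $N_j$ are independent of these quantities, and their law does not depend on $m$. So we may fix $(N_1,\ldots,N_n)$ outside a null set and prove the four conditions when the quantities in (22) are close enough to their limits.

Put $Y_0=\operatorname{skew}N_2$. For almost every choice of the $N_j$, the map

$$(S,x_2,\ldots,x_n)\mapsto\tfrac12[Y_0,S]-\sum_{j\ge2}x_j\operatorname{skew}N_j,\qquad S^T=-S, \tag{23}$$

is onto the skew-symmetric matrices. This is a polynomial rank condition, so one example suffices. Let $\mathfrak t$ be the span of the matrices $E_{2i-1,2i}-E_{2i,2i-1}$. Take $Y_0\in\mathfrak t$ with nonzero coefficients of distinct absolute values. The skew-adjoint map $S\mapsto[Y_0,S]$ has kernel $\mathfrak t$, and hence range $\mathfrak t^\perp$. Since $n-1\ge\lfloor n/2\rfloor$, the matrices $\operatorname{skew}N_j$ with $j\ge2$ can be chosen to span $\mathfrak t$.

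Fix $\lambda>\|N_2\|_2$ and $\mu>\frac12\|Y_0\|_2^2$, and set

$$(P';Q')=\lambda D_1+\varepsilon^{-1}D_2,\qquad(P'';Q'')=\mu D_1+\sum_{j\ge2}x_jD_j,\qquad R=\varepsilon S.$$

Then $P'\to\lambda I+N_2$ and $Y\to Y_0$. By (12), the matrix $G=F+2P''$ is symmetric exactly when

$$\operatorname{skew}(Y\Lambda^{-1}S\Lambda)-\sum_{j\ge2}x_j\operatorname{skew}(N_j\Lambda)=\mu\alpha\operatorname{skew}(N_1\Lambda).$$

The linear map on the left tends to (23). So it is eventually surjective, which proves condition 4, and the equation has bounded solutions $(S,x)$. With these solutions $R\to0$, so condition 1 holds. Also $L\to Y_0$, and

$$G\to Y_0^2+2\mu I,\qquad C:=\operatorname{sym}\big(G(L-2\widetilde R)\big)\to0,$$

$$Q''^TQ''=s^{-2}(\mu^2\alpha^2+\|x\|^2)I+o(1).$$

The limit of $G$ is positive definite. Put $B'=-\frac12Q''(Q''^TQ'')^{-1}C$, so that $B'\to0$. Choose $B''$ with columns orthogonal to those of $Q''$ and with

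$$B''^TB''=G-B'^TB'.$$

The right side is eventually positive definite, so $B''$ exists and has rank $n$. The matrix $B=B'+B''$ satisfies $B^TB=G$ and $2B^TQ''=-C$. This gives condition 2, and the rank of $B''$ gives condition 3. □

## 6 Concluding Remarks

No rule for the free entries can raise the local order guaranteed in [1, 2] above two under the hypotheses of those papers. On individual problems, however, the free entries can change the order. They allow cubic convergence for almost every linear problem with $m\ge2n+1$. For sufficiently tall Gaussian problems with $n\ge4$, with high probability, they allow termination in the optimal number of four steps. Both statements concern most nearby initial guesses and exact solves.

Rule (20) uses only quantities that the method already computes. The two allocations before it, and the three in Theorem 4.9, are constructed from the solution. We have not shown that an inexpensive rule can raise the order. We also leave open whether order three is optimal in Theorem 4.8, and whether that theorem extends to $n+2\le m\le2n$.
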